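# Kernel State Dimension Determines the Complexity of Smooth Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-space motion planners use a kernel both to measure smoothness and to shape their search, but their convergence rates are local. We determine which kernels admit an efficient global guarantee. The task is to find a collision-free trajectory of nearly minimal Cameron–Martin energy for $d$ joints among box obstacles, when the number of obstacles, the horizon, the energy, the inverse clearance and the inverse tolerance are at most $n$. We treat every stationary kernel that is infinitely differentiable or whose spectral density has a polynomial lower bound at high frequencies. Under the Exponential Time Hypothesis, the optimal running time for $d\ge2$ is $n^{\Theta(dr)}$, where $r\in\{1,2,\dots,\infty\}$ is the state dimension of the kernel and the constants in the exponent are universal. A polynomial-time planner therefore exists exactly when the prior is Gauss–Markov. Every infinitely differentiable kernel is hard already for one joint, and compactly supported Wendland kernels are NP-hard for two.

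## I. Introduction

A trajectory optimizer must avoid obstacles and keep the motion smooth. Function-space methods express smoothness through a kernel. Gaussian process motion planning uses priors generated by linear stochastic differential equations [3], while other planners allow general kernels [2]. Park, Kim, Lee and Choi [1] recently combined a squared exponential (SE) kernel with Gaussian smoothing to obtain a gradient-free method for narrow passages.

The analysis in [1] argues that the smoothed landscape points toward the global optimum, and it gives a polynomial rate for reaching a stationary point of the surrogate. It leaves the design of the covariance open. This raises a question about all such planners: *for which kernels can a nearly optimal collision-free trajectory be found in polynomial time?*

We show that the answer depends on a single invariant, the number $r(k)$ of real variables that the kernel $k$ must carry from the past to the future. Smoothness does not decide the matter. The kernels $e^{-|t|}$ and $(1-|t|)_+^2$ define the same function space with equivalent norms, yet the first is tractable and the second is NP-hard.

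We make three contributions. First, we give a global planner whose running time is controlled by the approximate Hankel rank of the kernel. Second, we prove a matching lower bound for each individual kernel in a class containing the standard choices, which yields the classification. Third, we locate the standard kernels within it (Table I) and show that the assumption of two joints cannot be dropped.

**Table I.** Complexity for fixed $d\ge2$. Lower bounds in the first three rows assume the Exponential Time Hypothesis (ETH).

| Kernel | $r(k)$ | Running time |
|---|---|---|
| Rational spectrum, e.g. Matérn with $\nu=r-\frac12$ | $r$ | $n^{\Theta(dr)}$ |
| All other Matérn kernels | $\infty$ | not polynomial; at most $n^{O(d\log^2n)}$ |
| SE, rational quadratic | $\infty$ | as in the previous row, already for $d=1$ |
| Wendland, e.g. $(1-\lvert t\rvert)_+^2$ | $\infty$ | NP-hard |

## II. Related Work

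CHOMP [4] and its kernel-based successors [1]–[3] improve a trajectory by local steps. Gauss–Markov priors make those steps cheap [3], and state-space representations play the same role in regression [5]. We show that such a representation is necessary for efficient global optimization, whatever algorithm is used.

Classical hardness results for motion planning use many degrees of freedom [6] or exponentially fine precision [7]. Here the number of joints is fixed and the precision is polynomial. The closest positive result is the approximation scheme of Donald, Xavier, Canny and Reif [8], which searches a phase-space grid and competes with trajectories that keep a safety margin. We use the same kind of margin. Recent work on global planning with smoothness costs includes [9], [10]. We know of no earlier classification by kernel.

Our theorem is in the spirit of Grohe's characterization of tractable constraint satisfaction by treewidth [11]; see [12], [13] for continuous problems. In our setting the interaction matrix is dense and fixed by the kernel, and an instance can choose only the obstacles and the budget.

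Several ingredients are borrowed. The planner trims its state space as in [14]. The reductions start from Marx's Grid Tiling problem and a standard grouping argument [15]. The observation that a small integer finite difference must vanish comes from the theory of integer-valued entire functions [16]. The one-joint algorithm uses Ishikawa's minimum-cut construction [17].

## III. Preliminaries

### A. Trajectories in a Hilbert space

A kernel is *admissible* if it has three properties:

- $k(t)=\int e^{i\omega t}S(\omega)\,d\omega$ for an even probability density $S$.
- $1-k(t)=O(|t|^{2\theta})$ for some $\theta\in(0,1]$.
- For rational $t$, the value $k(t)$ can be computed to $b$ bits in time polynomial in $b$ and the length of $t$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R$, which is the Cameron–Martin space of the prior. Its squared norm is a constant multiple of $\int|\hat f|^2/S$. Write $k_t=k(\cdot-t)$, so that $\langle f,k_t\rangle=f(t)$ and

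$$|f(t)|\le\|f\|,\qquad |f(t)-f(t')|\le C_k\|f\|\,|t-t'|^\theta. \tag{1}$$

A *trajectory* is an element $\xi\in\mathcal H^d$, and its *energy* is $\|\xi\|^2=\sum_j\|\xi_j\|^2$. Distances in $\mathbb R^d$ and $\mathbb R^{1+d}$ use the maximum norm.

### B. Planning problem

As in the narrow-passage benchmark of [1], obstacles are boxes in time and configuration. An instance of $\mathrm{Plan}(k,d)$ of *size* $n\ge2$ consists of a budget $E$ and at most $n$ closed axis-parallel boxes in $[0,n]\times[-n,n]^d$. All numbers are fractions with numerator and denominator at most $n$. Boxes can also specify start and goal regions.

A trajectory is *collision-free* if its graph misses the boxes. It has *clearance* $\delta$ if its graph is at distance at least $\delta$ from them. The task is to distinguish two cases:

- **Yes:** some trajectory has clearance $1/n$ and energy at most $E$.
- **No:** no collision-free trajectory has energy at most $E+1/n$.

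Let $\mathrm{ex}(k,d)\in[1,\infty]$ be the infimum of those $a\ge1$ for which this can be done in time $O(n^a)$.

### C. State dimension and regular kernels

The *state dimension* $r(k)$ is the dimension of the span of the shifts $k(\cdot+t)$, $t\ge0$, as functions on $[0,\infty)$. Classically, $r(k)$ is finite exactly when $k$ is an exponential polynomial on $[0,\infty)$, that is, when $S$ is rational. The prior is then *Gauss–Markov*: it is a linear readout of an $r(k)$-dimensional linear stochastic differential equation [18]. Such kernels are Lipschitz, so we take $\theta=\frac12$ for them.

We say that $k$ has a *polynomial tail* if $S(\omega)\ge|\omega|^{-p}$ for some $p$ and all large $|\omega|$. An admissible kernel is *regular* if it has a polynomial tail or is infinitely differentiable. This covers every rational spectrum, the Matérn, powered exponential, SE, rational quadratic, sinc and spectral mixture kernels, and their sums and products.

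## IV. Trajectory Optimization via Forward and Backward Messages

We search over expansions $\xi_\alpha=\sum_{i=1}^m\alpha_ik_{t_i}$, with $\alpha_i\in\mathbb R^d$, on a fine time grid. For these,

$$\xi_\alpha(t_i)=\sum_{j<i}\alpha_jk(t_i-t_j)+\alpha_i+\sum_{j>i}\alpha_jk(t_j-t_i),\qquad \|\xi_\alpha\|^2=\sum_i\alpha_i\cdot\xi_\alpha(t_i). \tag{2}$$

The past acts on the future only through the *forward message* $\big(\sum_{j\le i}\alpha_jk(t_l-t_j)\big)_{l>i}$. The future acts on the past through the analogous *backward message*. The planner keeps a net of the possible messages in each direction.

> **Algorithm 1: Message planner**
>
> **Require:** grid $t_1<\dots<t_m$, finite set $\mathcal A\subset\mathbb R^d$, tolerance $\tau$, rational approximation $\tilde k$ of $k$.
>
> 1. Set $P_0=\{0\}$. For $i=1,\dots,m$, form the candidates $(p(l)+a\tilde k(t_l-t_i))_{l>i}$ for $p\in P_{i-1}$ and $a\in\mathcal A$. Let $P_i$ be a maximal subset with pairwise distances greater than $\tau$. Let $\mathrm{fwd}_i(p,a)\in P_i$ be within $\tau$ of the candidate.
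> 2. Set $F_{m+1}=\{0\}$. Build $F_i$, indexed by $l<i$, and maps $\mathrm{bwd}_i$ in the same way in reverse time.
> 3. Let layer $i$ of a graph be $P_i\times F_{i+1}$. For $p\in P_{i-1}$, $a\in\mathcal A$ and $f\in F_{i+1}$, put $\hat x=p(i)+a+f(i)$. If $(t_i,\hat x)$ is at distance at least $1/(2n)$ from the boxes, add an arc from $(p,\mathrm{bwd}_i(f,a))$ to $(\mathrm{fwd}_i(p,a),f)$ with label $a$ and weight $a\cdot\hat x$.
> 4. Find a lightest path from layer $0$ to layer $m$. If it has weight at most $E+1/(4n)$, return $\xi_\alpha$, where $\alpha$ lists its labels. Otherwise answer No.

Let $\rho_k(N)$ be the least $\rho$ such that $k(t+t')$ is within $1/N$ of a sum $\sum_{c=1}^\rho u_c(t)v_c(t')$ on $[0,N]^2$. Clearly $\rho_k(N)\le r(k)$.

**Theorem 1 (Global planner).** *Let $k$ be admissible. With suitable parameters, Algorithm 1 solves $\mathrm{Plan}(k,d)$ in time $N^{O(d\rho_k(N))}$, where $N=O(n^{C/\theta})$ and $C$ is absolute. On Yes-instances it returns a collision-free trajectory of energy at most $E+1/n$.*

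All proofs are in the appendix.

## V. Complexity of Kernel Trajectory Optimization

ETH states that, for some $\kappa>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\kappa N})$ [19]. Our main result is the following.

**Theorem 2 (Classification).** *Assume ETH. There are universal constants $c,C>0$ such that, for every regular kernel $k$ and every $d\ge2$,*

$$c\,d\,r(k)\ \le\ \mathrm{ex}(k,d)\ \le\ C\,d\,r(k).$$

*In particular, $\mathrm{Plan}(k,d)$ is solvable in polynomial time if and only if $S$ is rational. The upper bound is unconditional.*

The lower bound uses the problem $\mathrm{Table}(s)$. Its input gives, for each row and each column of an $s\times s$ matrix over $\{0,\dots,q-1\}$, a list of allowed contents. The question is whether some matrix has all its rows and columns allowed.

**Lemma 1 (Hardness of tables).** *Under ETH there are $c_0>0$ and $s_0$ such that, for each $s\ge s_0$, $\mathrm{Table}(s)$ cannot be solved in time $O(q^{c_0s^2})$.*

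Below, a *reduction of cost $X$* runs in time $O(X)$ and produces an instance of size $O(X)$. Hidden factors may depend on $k$, $d$ and $s$, but the constant $C$ in exponents is absolute.

**Theorem 3 (Smooth kernels).** *Let $k$ be admissible and infinitely differentiable, and let $d\ge1$. For every $s$ there is a reduction of cost $q^{Cs}$ from $\mathrm{Table}(s)$ to $\mathrm{Plan}(k,d)$. All boxes lie in the time interval $[0,1]$. The No-instances have no collision-free trajectory of energy at most $n^cE$, for an absolute $c>0$.*

Here narrow gates force the trajectory close to integers at equally spaced times. Smoothness then forces those integers to be the values of a polynomial $P$. The congruences $P(a)\equiv P(b)$, modulo suitable divisors of $a-b$, act as wires between distant gates.

A kernel of finite smoothness cannot enforce polynomials of arbitrarily high degree, so we build wires from the energy instead. Let $v$ range over the vertices and $e$ over the edges of the $s\times s$ grid graph. A *wiring* consists of disjoint closed intervals $I_v\subset[0,\infty)$ with rational endpoints, and of *atoms* $\beta_{e,v}\in\mathcal H^{d-1}$ for $v\in e$. We require two properties.

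1. Each $\beta_{e,v}$ is a finite combination of functions $k_t$, with rational $t\in I_v$, placed in one coordinate. Atoms that share a time use the same coordinate. The coefficients lie in the field $\mathbb F$ generated by the values of $k$ at rational points.
2. For real numbers $a_{e,v}$, put $\delta_e=a_{e,v}-a_{e,v'}$ when $e=vv'$. Then
$$\Phi(a):=\sum_{e,v}\big(1+\|\beta_{e,v}\|^2\big)a_{e,v}^2-\Big\|\sum_{e,v}a_{e,v}\beta_{e,v}\Big\|^2 \tag{3}$$
vanishes when every $\delta_e$ is zero, and always satisfies $\Phi(a)\ge\frac12\sum_e\delta_e^2$.

**Lemma 2 (Memory gives wires).** *If $k$ is admissible, $d\ge2$ and $2\le s\le(d-1)r(k)-1$, then a wiring exists.*

**Theorem 4 (Kernels with a polynomial tail).** *Under the hypotheses of Lemma 2, if $k$ has a polynomial tail, there is a reduction of cost $q^{Cs/\theta}$ from $\mathrm{Table}(s)$ to $\mathrm{Plan}(k,d)$.*

In this reduction the first joint chooses one of many thin tubes during each $I_v$. That choice determines the forces applied to the other joints, and the excess energy becomes $\Phi$.

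*Remark (Scope of the lower bounds).* In both reductions, the values of a successful trajectory at the gates reveal a solution of the table. The bounds therefore also apply to planners that output trajectories. Under the randomized form of ETH they apply to randomized planners.

*Remark (Comparison with natural functional gradients).* The rate in [1] concerns stationarity of a surrogate, and our results do not contradict it. They show that, for the SE kernel, no method can turn it into a polynomial guarantee of finding a collision-free trajectory in a given Cameron–Martin ball. This holds for one joint, a unit horizon and full knowledge of the obstacles.

## VI. Case Studies

### A. Analytic kernels

**Corollary 1 (Quasi-polynomial planning).** *If $k$ is admissible and its restriction to $(0,\infty)$ extends to a bounded analytic function on $|\arg z|<\pi/4$, then $\mathrm{Plan}(k,d)$ is solvable in time $n^{O(d\log^2n)}$.*

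This covers the Matérn, powered exponential, SE and rational quadratic kernels. Their members with non-rational spectrum are therefore neither polynomial nor NP-hard for $d\ge2$, assuming ETH.

### B. Compactly supported kernels

**Theorem 5 (NP-hardness).** *Let $k$ be an admissible kernel that vanishes on $[1,\infty)$ and is a polynomial with rational coefficients on $[0,1]$. Suppose $S(\omega)\ge c(1+|\omega|)^{-p}$ for all $\omega$, with $c>0$. Then $\mathrm{Plan}(k,2)$ is NP-hard, with $n$ written in unary.*

The hypothesis holds for $(1-|t|)_+^2$, whose density is $2(\omega-\sin\omega)/(\pi\omega^3)$, and for the differentiable Wendland kernels [20].

### C. One joint

**Proposition 1 (Two joints are needed).** *For an admissible Matérn kernel with $0<\nu<\frac12$, $\mathrm{Plan}(k,1)$ is solvable in polynomial time, although $r(k)=\infty$.*

### D. Static obstacles

**Proposition 2 (Obstacles need not move).** *Suppose $k$ is continuously differentiable with $k'<0$ on $(0,\infty)$. With one extra joint, the hard instances of Theorems 3 and 4 can be converted at polynomial cost into instances of $\mathrm{Plan}$ in which one box specifies the start region and every other box spans the whole horizon.*

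## VII. Discussion and Limitations

The classification is worst-case. The hard instances use polynomially thin passages, and their constant factors can be large. They do not predict performance on typical scenes, and Algorithm 1 is not intended as a practical planner.

Theorem 3 excludes even polynomial-factor approximation of the energy. Theorem 4 concerns accuracy $1/n$, and coarser approximations may be easier for those kernels.

Two cases remain open. One is a full classification for a single joint. The other concerns kernels that are neither smooth nor of polynomial tail, such as those with lacunary spectra. Mixing any positive amount of $e^{-|t|}$ into such a kernel makes it regular without changing whether its spectrum is rational.

## VIII. Conclusion

For regular stationary kernels and at least two joints, the exponent of global trajectory optimization is, up to universal constants, the number of joints times the state dimension of the prior. Under ETH, a covariance supports a polynomial global guarantee exactly when it is Gauss–Markov.

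# Supplementary Appendix

## A. Proof of the Upper Bounds

### Proof of Theorem 1

*Parameters.* Let $h$ be the largest reciprocal of an integer with $h\le1/(8n)$ and $C_k\sqrt{n+1}\,h^\theta\le1/(8n)$. Put $t_i=ih$, $m=n/h$, and

$$A=17n^2,\quad \gamma=\frac1{64dn^2m},\quad \mathcal A=\gamma\mathbb Z^d\cap[-A,A]^d,\quad \tau=\frac1{8ndm^2A},\quad N=\frac{8mA}\tau .$$

Take $|\tilde k-k|\le1/N$ on the grid.

*A witness on the grid.* Let $\xi^*$ witness a Yes-instance, and put $\lambda=1/(256n^3)$. By the representer theorem, the minimizer of
$$\|\xi\|^2+\lambda^{-1}\sum_i|\xi(t_i)-\xi^*(t_i)|_2^2$$
is some $\xi_\alpha$ with $\xi^*(t_i)-\xi_\alpha(t_i)=\lambda\alpha_i$. Comparing with $\xi^*$ gives $\|\xi_\alpha\|^2+\lambda\sum_i|\alpha_i|_2^2\le E$. Hence $|\alpha_i|\le16n^2$, and the residuals are at most $1/(16n)$.

Rounding $\alpha$ to $\mathcal A^m$ moves $\xi_\alpha$ by at most $1/(64n^2)$ in norm. We obtain $\alpha\in\mathcal A^m$ with
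$$\|\xi_\alpha\|^2\le E+\tfrac1{8n},\qquad|\xi_\alpha(t_i)-\xi^*(t_i)|\le\tfrac1{8n}. \tag{A.1}$$

*Correctness.* Before arcs near boxes are omitted, paths through the graph correspond bijectively to sequences in $\mathcal A^m$. Indeed, the labels determine the $p$'s by forward recursion and the $f$'s by backward recursion.

Each recursion step adds an error of at most $\tau$. By (2),
$$|\hat x_i-\xi_\alpha(t_i)|\le(m-1)\tau+mA/N\le m\tau\le\tfrac1{8n},$$
and the weight of the path differs from $\|\xi_\alpha\|^2$ by at most $dmA\cdot m\tau=1/(8n)$.

The path given by (A.1) therefore survives and has weight at most $E+1/(4n)$. Conversely, any surviving path of at most this weight has energy at most $E+3/(8n)$. By (1), each point of its graph over $[0,n]$ lies within $1/(4n)$ of some $(t_i,\hat x_i)$, so it is collision-free.

*Running time.* By induction, each element of $P_i$ is the exact forward message of some prefix, computed with $\tilde k$. It has norm at most $2mA$. Writing $t_l-t_j=(t_l-t_i)+(t_i-t_j)$ shows that it lies within $2mA/N=\tau/4$ of a fixed subspace of dimension at most $d\rho_k(N)$.

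Replace the elements of $P_i$ by these nearby points. The result is $\tau/2$-separated and lies in a ball of radius $3mA$ of that subspace. Comparing volumes gives $|P_i|\le(2N)^{d\rho_k(N)}$, and the same bound holds for $F_i$. Since $|\mathcal A|\le N^{O(d)}$ and the graph is acyclic, the time bound follows. ∎

### Proof of Corollary 1

We show that $\rho_k(N)=O(\log^2N)$. For $t\le N^{-C'}$, with $C'$ large, approximate $k(t+t')$ by $k(t')$ using (1).

Cover the rest of $[0,N]$ by $O(\log N)$ intervals $[2^j,2^{j+1})$. The disc with center $3\cdot2^{j-1}$ and radius $2^j$ lies in the sector, as do its translates by $t'\ge0$. The Taylor series in $t$ about this center therefore converges with ratio $\frac12$ on the interval, uniformly in $t'$. So $O(\log N)$ product terms suffice for each interval. Apply Theorem 1. ∎

### Proof of Proposition 1

Here $1/S$ is proportional to $(1+\omega^2)^\sigma$, with $\sigma=\nu+\frac12<1$. We have
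$$(1+\omega^2)^\sigma=1+\frac{\sigma}{\Gamma(1-\sigma)}\int_0^\infty e^{-u}\big(1-e^{-u\omega^2}\big)u^{-1-\sigma}\,du,$$
and $1-e^{-u\omega^2}$ is a Gaussian average of $1-\cos\omega z$ over $z$. Thus $\|f\|^2$ is a positive mixture of $\int f^2$ and the integrals $\int(f(t+z)-f(t))^2dt$. It follows that $\big\||f|\big\|\le\|f\|$.

Let $K$ be the kernel matrix on the grid of Theorem 1. The least energy of an interpolant of $y\in\mathbb R^m$ is $y^\top K^{-1}y$, and this does not increase when $y$ is replaced by $|y|$. Taking $y=e_i-e_j$ shows that the off-diagonal entries of $K^{-1}$ are nonpositive. Interpolating with disjoint smooth bumps shows that $\|K^{-1}\|\le n^{O(1)}$.

Let $y_i$ range over the points of a polynomially fine grid in $[-n,n]$ for which $(t_i,y_i)$ is at distance at least $1/(2n)$ from the boxes. Write each $y_i$ as its least value plus a positive combination of threshold indicators. Products of indicators belonging to different $i$ then have nonpositive coefficients in $y^\top K^{-1}y$. Minimizing this form is therefore a minimum-cut problem [17].

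Rounding the witness, and rounding $K^{-1}$ while preserving signs, changes the form by at most $1/(4n)$ at polynomial precision. On Yes-instances the interpolant of the minimizer thus has energy at most $E+1/n$. Any such interpolant is collision-free by (1). ∎

## B. Proof of the Lower Bounds

### Proof of Lemma 1

By sparsification [19] and the usual splitting of variables, ETH also holds, with another $\kappa$, for formulas in which each variable occurs in at most three clauses. Take such a formula on $N\ge s$ variables.

Distribute the variables evenly among the $s$ rows. Each row then meets at most $6N/s$ clauses. Put $b=\lfloor18N/s^2\rfloor+1$.

Assign the clauses to columns one at a time. A clause in column $j$ *uses* the cells $(i,j)$ for the rows $i$ of its variables. Call a cell *full* if $b$ clauses use it. Each row has at most $6N/(sb)<s/3$ full cells, so every clause can be placed without using a full cell.

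Each cell stores one bit for each occurrence of a variable of its row in a clause of its column. Thus $q=8^b\le8\cdot2^{54N/s^2}$ symbols suffice. Allow a row if all bits referring to the same variable agree. Allow a column if its bits satisfy its clauses.

The table is solvable exactly when the formula is satisfiable, and it is built in time $2^{54N/s}N^{O(1)}$. Take $c_0=\kappa/54$ and $s_0>54/\kappa$. ∎

### From constraints to boxes

A *constraint of complexity $N$* consists of a closed interval $I\subset[0,N]$, possibly a point, and a function $g\ge0$ on $I\times\mathbb R^d$. We require that:

- the endpoints of $I$ have numerators and denominators at most $N$;
- $g$ depends on time and on at most two joints;
- $|g(t,x)-g(t',x')|\le N(|t-t'|^\theta+|x-x'|)$;
- $g$ can be evaluated to within $1/20$ in time $N^{O(1)}$.

A trajectory satisfies the constraint *at level $\ell$* if $g(t,\xi(t))\le\ell$ for all $t\in I$.

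**Lemma B.1.** *Given at most $N$ constraints of complexity $N$ and a budget $E\le N$ with denominator at most $N$, one can build at cost $N^{C/\theta}$ an instance with budget $E$ such that:*

*(a) every trajectory of energy at most $E$ that satisfies the constraints at level 1 has clearance $1/n$;*

*(b) every collision-free trajectory of energy at most $N+1$ satisfies them at level 2.*

*Proof.* Choose $\zeta$, the reciprocal of an integer of size $O(N^{2/\theta})$, with
$$N\big(\zeta+(1+C_k\sqrt N)\zeta^\theta\big)\le1/20.$$
For each constraint, divide $I\times[-N,N]^d$ into cells of side at most $\zeta$ in time and in the relevant joints. Make a cell an obstacle if the computed value of $g$ at one fixed corner exceeds $3/2$. Then $g>1.4$ on obstacles and $g\le1.6$ on the other cells. This proves (b), because the trajectories in question stay in $[-N,N]^d$.

For (a), suppose $(t,\xi(t))$ is within $\zeta$ of a point $(t',x')$ of an obstacle. By (1), $|\xi(t')-x'|\le\zeta+C_k\sqrt N\zeta^\theta$. Hence $g(t',\xi(t'))>1$, a contradiction. Finally take $n\ge1/\zeta$ large enough to bound the number of cells and all the data. ∎

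### Proof of Theorem 3

We may enlarge $q$, and we constrain only the first joint. Since $k$ is smooth, we take $\theta=1$.

*Analytic input.* Put $R=3s$. All moments of $S$ are finite, so derivatives at a point are bounded functionals on $\mathcal H$. They are linearly independent, because no nonzero polynomial vanishes in $L^2(S)$. Hence there is an integer $\Gamma\ge1$ with two properties:

- $\sup|f^{(R)}|\le\Gamma\|f\|$ for all $f\in\mathcal H$.
- Every polynomial $\sum_{j<R}c_jt^j$ is the Taylor polynomial of order $R-1$ at $0$ of some $f\in\mathcal H$ with $\|f\|\le\Gamma\sum_j|c_j|$.

*Arithmetic input.* Put $L=s+(R!)^2q$ and $M=L+s$. For $0\le i,j<s$, define
$$q_{ij}=1+\frac{(R!)^2q}{s+j-i}.$$
Then $q\le q_{ij}\le M$, the number $q_{ij}$ divides $L+j-i$, and $q_{ij}\equiv1\pmod{R!}$. For fixed $i$ these numbers are pairwise coprime, since a common divisor of $q_{ij}$ and $q_{ij'}$ divides $j-j'$ and is coprime to $R!$.

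Suppose $P$ has degree less than $R$ and is integer-valued on $\{0,\dots,M\}$. By Newton's interpolation formula, $R!\,P$ has integer coefficients. Therefore
$$P(L+j)\equiv P(i)\pmod{q_{ij}}. \tag{B.1}$$

*The instance.* For $0\le a\le M$ define sets $Y_a\subset\mathbb Z$ as follows.

- For $i<s$, the set $Y_i$ contains those $y$ for which $(y\bmod q_{ij})_j$ is an allowed row $i$.
- For $j<s$, the set $Y_{L+j}$ contains those $y$ for which $(y\bmod q_{ij})_i$ is an allowed column $j$.
- Every other $Y_a$ is $\mathbb Z$.

Put
$$h=\frac1{16\Gamma^3M^2},\qquad B=\Gamma(2M)^sh^{-s},\qquad E=B^2 .$$
At time $ah$ impose $g=2^{R+2}\min\{\mathrm{dist}(\xi_1,Y_a),\frac12\}$. Apply Lemma B.1 with $N=B^4$. The cost is $q^{O(s)}$, the horizon is $Mh<1$, and $E\ge n^c$ for large $q$.

*A solvable table gives Yes.* Let $(x_{ij})$ be a solution. By the Chinese remainder theorem, choose $0\le y_i<M^s$ with $y_i\equiv x_{ij}\pmod{q_{ij}}$ for all $j$. With $\Delta$ the forward difference, let
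$$P(z)=\sum_{l<s}\Delta^ly_0\binom zl .$$
This polynomial is integer-valued and $P(i)=y_i$. By (B.1), $P(a)\in Y_a$ for every $a$.

The absolute values of the coefficients of $\binom zl$ sum to 1, so those of $P$ sum to at most $(2M)^s$. Choose $f$ with Taylor polynomial $P(t/h)$ and $\|f\|\le B$. For $0\le a\le M$,
$$|f(ah)-P(a)|\le\Gamma B(Mh)^R\le2^{-7s}\le2^{-R-2}.$$
So $f$ satisfies the constraints at level 1, and Lemma B.1(a) applies.

*An unsolvable table gives No.* Suppose $\xi$ is collision-free with energy at most $E^2$, so that $\|\xi_1\|\le B^2$. By Lemma B.1(b) there are $y_a\in Y_a$ with $|\xi_1(ah)-y_a|\le2^{-R-1}$. Thus
$$|\Delta^Ry_a|\le h^R\Gamma B^2+\tfrac12\le\tfrac34 .$$
These differences are integers, so they vanish. The $y_a$ are therefore the values of a polynomial of degree less than $R$. By (B.1), the matrix $x_{ij}=y_i\bmod q_{ij}$ has allowed rows and allowed columns. ∎

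### Proof of Lemma 2

**Case 1: $r(k)=\infty$.**

*A lag of infinite rank.* We claim there is $L>0$ such that, for every open interval $J$, the function $(t,t')\mapsto k(t'-t)$ has infinite rank on $J\times(J+L)$.

Suppose the rank is finite for some $L$ and $J$. The functions $k(\cdot-t)$, $t\in J$, then span a finite-dimensional space $V$ on $J+L$. For $\varphi\in C_c^\infty(J)$, the functions $u_\varphi=\int k(\cdot-t)\varphi(t)\,dt$ belong to $V$. They are dense in $V$, so they exhaust it. They are smooth, with $u_\varphi'=u_{\varphi'}$.

Thus $V$ is closed under differentiation and consists of exponential polynomials. In particular, $k$ is an exponential polynomial near $L$. If this happened for every $L>0$, the identity theorem would make $k$ a single exponential polynomial on $(0,\infty)$. That would give $r(k)<\infty$, which proves the claim.

*The intervals.* Put $\eta=L/(4s)$. For $v=(i,j)$ with $1\le i,j\le s$, let $I_v$ have center $(i+j)L+(i-j)\eta$ and length $3\eta/2$. These intervals are disjoint.

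If $v'=(i+1,j)$ or $v'=(i,j+1)$, then $I_v+L$ overlaps $I_{v'}$ in length $\eta/2$. Shrink the intervals slightly to make their endpoints rational. Every edge $e=vv'$ then has an open interval $J_e\subset I_v$ with $J_e+L\subset I_{v'}$.

*The atoms.* Use one coordinate, and treat the edges one at a time. Consider the $\mathbb F$-spans of the $k_t$ with rational $t$ in $J_e$ and in $J_e+L$. By continuity, the inner product between these two spaces has infinite rank.

Requiring orthogonality to the finitely many earlier atoms lowers this rank by a finite amount. We can therefore choose $\beta_{e,v}$ and $\beta_{e,v'}$ orthogonal to all earlier atoms, with $\langle\beta_{e,v},\beta_{e,v'}\rangle=1$. Expanding (3) gives $\Phi=\sum_e\delta_e^2$.

**Case 2: $r=r(k)<\infty$.**

*Channels.* Let $\bar k$ be the exponential polynomial equal to $k$ on $[0,\infty)$. Its exponents have negative real parts, since $k(t)\to0$. Choose a basis $u_1,\dots,u_r$ of the span of its translates, consisting of shifts $\bar k(\cdot+\tau_c)$ with rational $\tau_c\ge0$. Write
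$$\bar k(t'-t)=\sum_{c=1}^ru_c(t')v_c(t).$$
The $v_c$ are linearly independent. Solving this identity at $r$ suitable large rational values of $t'$ shows that their exponents have positive real parts, and that $v_c(t)\in\mathbb F$ for rational $t$. Hence the $2r$ functions $u_c,v_c$ are linearly independent on every interval.

For $f=\sum_t\alpha_tk_t$, define
$$\mathrm{out}_c(f)=\sum_t\alpha_tv_c(t),\qquad \mathrm{in}_c(f)=\sum_t\alpha_tu_c(t).$$
These $2r$ numbers can be prescribed arbitrarily in $\mathbb F$, using rational times in any given subinterval of $[0,\infty)$. If all times of $f$ precede all times of $f'$, then
$$\langle f,f'\rangle=\sum_c\mathrm{out}_c(f)\,\mathrm{in}_c(f'). \tag{B.2}$$
A *channel* is a pair consisting of a coordinate and an index $c$. There are $(d-1)r\ge s+1$ channels.

*Layout.* Place the intervals $I_v$ in $[0,1]$ in row-major order. Give each atom its own subinterval. Within $I_v$, put the atoms of edges to earlier vertices before those of edges to later vertices.

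Assign one channel to the vertical edges of each column, and one further channel to all horizontal edges. Edges on the same channel then occupy disjoint spans of time.

*The atoms.* Let $e=vv'$ be the $\ell$-th edge on its channel, with $v$ earlier than $v'$. On that channel prescribe
$$(\mathrm{out},\mathrm{in})(\beta_{e,v})=(5^\ell,-5^{-\ell}),\qquad(\mathrm{out},\mathrm{in})(\beta_{e,v'})=(-5^\ell,5^{-\ell}),$$
and prescribe zero on all other channels. By (B.2), $\langle\beta_{e,v},\beta_{e,v'}\rangle=1$, and atoms on different channels are orthogonal.

The combination $a_{e,v}\beta_{e,v}+a_{e,v'}\beta_{e,v'}$ has $(\mathrm{out},\mathrm{in})=(5^\ell\delta_e,-5^{-\ell}\delta_e)$. So each channel contributes to (3) the amount
$$\sum_\ell\delta_\ell^2+2\sum_{\ell<\ell'}5^{\ell-\ell'}\delta_\ell\delta_{\ell'}\ \ge\ \Big(1-2\sum_{j\ge1}5^{-j}\Big)\sum_\ell\delta_\ell^2=\frac12\sum_\ell\delta_\ell^2 .$$
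The contribution vanishes when every $\delta_\ell$ does. ∎

### Proof of Theorem 4

*Smooth bumps are available.* We first show that every smooth function on a compact interval $I$ is the restriction of an element of $\mathcal H$.

For large $m$ and $\omega_0$, the space $\mathcal H$ contains the space $W$ of functions in the Sobolev space $H^m(\mathbb R)$ whose Fourier transform vanishes on $[-\omega_0,\omega_0]$. Consider the operator on $H^m(I)$ that extends a function to $\mathbb R$, removes its low frequencies and restricts back to $I$. By Rellich's theorem, it is the identity minus a compact operator. The restriction map $W\to H^m(I)$ therefore has closed range.

A functional annihilating this range is a compactly supported distribution whose Fourier transform vanishes outside $[-\omega_0,\omega_0]$. That transform is entire, so the functional is zero. Hence the restriction map is onto.

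*Labels.* Put $Q=q^s$, and encode row and column contents as integers below $Q$. A *label* of $v=(i,j)$ is a pair consisting of an allowed row $i$ and an allowed column $j$ that agree in entry $(i,j)$. Identify the labels of $v$ with a set $X_v$ of integers in $[0,Q^2)$. We may assume that every $X_v$ is nonempty.

Let $a_e(x)$ be the row code of a label $x$ if $e$ is horizontal, and its column code otherwise. The table is solvable exactly when labels $\mathbf x=(x_v)$ can be chosen with $a_e(x_v)=a_e(x_{v'})$ on every edge $vv'$. This is Grid Tiling.

Fix a wiring, with atoms in joints $2,\dots,d$. Let $G_v$ be the set of times used by the atoms at $v$, and let $j(t)$ be the joint used at time $t$. Define $\alpha_t(x)$, $c_v(x)$ and $f_{\mathbf x}$ by
$$\sum_{e\ni v}a_e(x)\beta_{e,v}=\sum_{t\in G_v}\alpha_t(x)\,k_t\,\mathbf e_{j(t)},\qquad c_v(x)=\sum_{e\ni v}\big(1+\|\beta_{e,v}\|^2\big)a_e(x)^2,$$
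$$f_{\mathbf x}=\sum_v\sum_{e\ni v}a_e(x_v)\beta_{e,v}.$$
Then $\Phi(\mathbf x)=\sum_vc_v(x_v)-\|f_{\mathbf x}\|^2$ is zero for consistent labels and at least $\frac12$ otherwise.

Let $K$ denote constants depending only on $k$, $d$ and $s$. We have $|\alpha_t|\le KQ$, $\|f_{\mathbf x}\|\le KQ$ and $c_v\le KQ^2$. Enlarge $Q$, if necessary, so that it is large compared with these constants.

*The instance.* Choose a rational anchor time $t_v\in I_v\setminus G_v$, and put
$$\gamma=Q^{-3},\qquad\Lambda=Q^6,\qquad w=\frac\Lambda2\sum_v\sum_{t\in G_v}(k_t-k_{t_v}).$$
Write $\xi=(w+u,y)$, where $y=(\xi_2,\dots,\xi_d)$. Define targets $z_{t_v}(x)=\gamma x$ and
$$z_t(x)=\gamma x+\Lambda^{-1}\Big(\frac{c_v(x)}{|G_v|}-2\alpha_t(x)\,\xi_{j(t)}(t)\Big),\qquad t\in G_v .$$
Impose two kinds of constraint.

- **Tubes.** On $I_v$, take $g=(8/\gamma)\,\mathrm{dist}(u(t),\gamma X_v)$.
- **Gates.** At $t\in G_v\cup\{t_v\}$, take
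$$g=\min_{x\in X_v}\max\big\{(8/\gamma)|u(t)-\gamma x|,\ \Lambda^2|u(t)-z_t(x)|\big\}.$$

Choose $E\in[\|w\|^2+\frac18,\|w\|^2+\frac14]$ with denominator 32.

The wiring is fixed. Its coefficients are fixed rational functions of finitely many values of $k$, so they can be computed to the required precision in time polynomial in $\log Q$. Lemma B.1 applies with $N=Q^{13}$, at cost $q^{O(s/\theta)}$. We take $n\ge8$.

*Energy identity.* Suppose $\xi$ satisfies the constraints at level 2. On $I_v$, the continuous function $u$ stays within $\gamma/4$ of $\gamma X_v$. It therefore stays near a single point $\gamma x_v$, and the minimum at each gate of $v$ is attained at this same label.

By the reproducing property and the gate constraints,
$$2\langle w,u\rangle=\Lambda\sum_v\sum_{t\in G_v}\big(u(t)-u(t_v)\big)=\sum_vc_v(x_v)-2\langle f_{\mathbf x},y\rangle+\epsilon,$$
where $|\epsilon|\le4\sum_v|G_v|/\Lambda\le\frac1{16}$. Completing the square gives
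$$\|\xi\|^2=\|w\|^2+\|u\|^2+\|y-f_{\mathbf x}\|^2+\Phi(\mathbf x)+\epsilon. \tag{B.3}$$

*An unsolvable table gives No.* A collision-free trajectory of energy at most $E+1/n$ satisfies (B.3), by Lemma B.1(b). Then $\Phi(\mathbf x)\le\frac14+\frac18+\frac1{16}<\frac12$, so its labels are consistent.

*A solvable table gives Yes.* Take consistent labels and put $y=f_{\mathbf x}$. On an interval containing all the $I_v$, choose smooth functions of two kinds:

- $\chi_v$ equals 1 on $I_v$ and 0 on the other intervals.
- For $t\in G_v$, the function $\chi_t$ takes values in $[0,1]$ and equals 1 at $t$. These functions have disjoint supports that avoid the anchors.

Extend them to elements of $\mathcal H$ by the first step, and set
$$u=\sum_v\gamma x_v\chi_v+\sum_v\sum_{t\in G_v}\big(z_t(x_v)-\gamma x_v\big)\chi_t .$$
The coefficients in the second sum are at most $KQ^{-4}\le\gamma/8$ in absolute value. So every constraint holds at level 1, and $\epsilon=0$. Also $\|u\|\le K/Q$. By (B.3) the energy is at most $\|w\|^2+\frac18\le E$, and Lemma B.1(a) applies. ∎

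### Proof of Theorem 2

If $r(k)$ is finite, Theorem 1 with $\theta=\frac12$ gives the upper bound. For the lower bound, suppose $\mathrm{Plan}(k,d)$ can be solved in time $O(n^a)$, with $a\ge1$.

Suppose first that $r(k)=\infty$. Theorem 3 or Theorem 4 then solves $\mathrm{Table}(s)$ in time $O(q^{Cas/\theta})$ for every $s\ge2$. For large $s$ this contradicts Lemma 1, so $\mathrm{ex}(k,d)=\infty$.

Suppose next that $r(k)<\infty$. Then $S$ is rational and has a polynomial tail. Take $s=(d-1)r(k)-1\ge dr(k)/2-1$. If $s\ge\max(s_0,2)$, Theorem 4 and Lemma 1 give $a\ge c_0s/(2C)$. Otherwise $dr(k)$ is bounded by an absolute constant, and $a\ge1$ suffices. ∎

### Proof of Theorem 5

Grid Tiling is NP-hard when $s$ is part of the input and $Q$ is written in unary [15]. Indeed, given a graph, let diagonal cells have the labels $(a,a)$ for its vertices, and let other cells have the labels $(a,b)$ for adjacent vertices. Consistent labelings then correspond to cliques of size $s$.

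The proof of Theorem 4 applies to any Grid Tiling instance. It suffices to construct a wiring in polynomial time for which the constants $K$ are $s^{O(1)}$, since we can then enlarge $Q$ polynomially.

Use the intervals from Case 1 of Lemma 2, with $L=1$. There are fewer than $2s^2$ edges, and each $J_e$ has length $1/(8s)$. We can therefore greedily choose rational points $\tau_e$ in the middle thirds of the $J_e$, at mutual distances $\Omega(s^{-3})$ modulo 1.

Let $\ell$ be the degree of $k$ on $[0,1]$, and let $h$ be a sufficiently small constant multiple of $s^{-3}$. Define
$$D_\tau=\sum_{i=0}^{\ell+1}(-1)^i\binom{\ell+1}{i}k_{\tau+ih}.$$
For $e=vv'$, take $\beta_{e,v}=D_{\tau_e}$, and let $\beta_{e,v'}$ be a multiple of $D_{\tau_e+1+\ell h}$.

For atoms of different edges, all lags lie in an interval that avoids $0$ and $\pm1$. On that interval $k$ is a polynomial of degree at most $\ell$, so these atoms are orthogonal.

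For the two atoms of one edge, exactly one lag is below 1, and it equals $1-h$. Hence $\langle D_{\tau_e},D_{\tau_e+1+\ell h}\rangle=\pm k(1-h)$, which has absolute value $\Omega(h^\ell)$. Normalizing this inner product to 1 gives $\Phi=\sum_e\delta_e^2$, with rational coefficients of size $s^{O(1)}$.

The gates and anchors can be taken $\Omega(h)$ apart. The lower bound on $S$ gives smooth bumps at this scale a norm of $s^{O(1)}$, and the horizon is $O(s)$. Thus every constant $K$ is polynomial in $s$. ∎

### Proof of Proposition 2

The hard instances have a horizon $T$ that depends only on $k$ and $s$. Shift their boxes in time to $[1,T+1]$, and add a joint $z$ to serve as a clock. Choose an integer $\Lambda=O(n^2)$ with $\Lambda|k'|\ge40n^2$ on $[\frac14,T+2]$.

Enlarge each box $J\times Z$ by $1/(2n)$ in every direction, obtaining $J'\times Z'$. Replace it by the static box $[0,T+2]\times\Lambda k(J')\times Z'$, rounding the endpoints of $\Lambda k(J')$ to integers. Add one box that requires $z(0)>\Lambda$. Set the budget to $\Lambda^2+E+1/(2n)$.

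Suppose $(z,\xi)$ is collision-free and exceeds this budget by at most $1/(2n)$. Since $z(0)>\Lambda$,
$$\|z-\Lambda k_0\|^2\le\|z\|^2-\Lambda^2 .$$
Hence $\|\xi\|^2\le E+1/n$ and $|z(t)-\Lambda k(t)|\le\sqrt{n+1}$. For $t\in J$, this places $z(t)$ in the rounded interval $\Lambda k(J')$. So $\xi(t)\notin Z$, and $\xi$ avoids the original boxes.

Conversely, let $\xi$ witness the original Yes-instance, and put $z=(\Lambda+1/(8n\Lambda))k_0$. The total energy is within the new budget. For $t\ge0$ at distance at least $1/(4n)$ from $J'$, monotonicity of $k$ keeps $z(t)$ at distance at least 1 from the rounded interval. At all other $t\ge0$, the clearance of $\xi$ keeps it at distance at least $1/(2n)$ from $Z'$. By (1), the start box is also avoided with inverse-polynomial clearance. Enlarging $n$ polynomially completes the reduction. ∎
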